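# THE PRICE OF A MIXTURE PRIOR IN CONTINUOUSLY STRATIFIED SAMPLING

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robins and Ritov proposed that a Bayesian protect against selection bias by mixing a subjective prior with a minimax prior that depends on the selection probabilities. They stated that the resulting Bayes estimator of a population mean is $n^{1/2}$-consistent at every law. We show that this is false, and determine how much protection mixing can give. We use their model, with a binary outcome, a known covariate law and known selection probabilities bounded away from zero. If the added prior, which we call the hedge, is chosen without reference to the subjective prior, convergence can be arbitrarily slow. Suppose instead that the hedge is tailored to the subjective prior but does not change with $n$. If the subjective prior gives positive probability to a logistic model that lowers the variance bound by $G$, then every such hedge leaves a worst-case error of at least $\{(2G-o(1))\log\log n/n\}^{1/2}$ infinitely often. For logistic priors with Lipschitz log densities, an explicit hedge attains this bound, including the constant. Finally, every subjective prior has a fixed hedge that achieves the rate $(\log\log n/n)^{1/2}$ uniformly over all measurable outcome regressions, with a constant that cannot be lowered in general.

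## 1. INTRODUCTION

A Bayesian who doubts a prior is often advised to reserve a little probability for a more cautious one. The hope is to keep the benefit of the original beliefs when they are right, and to inherit the guarantees of the cautious prior when they are wrong. We examine this advice in the continuously stratified sampling model of Robins and Ritov [1].

A covariate $X$ is recorded on $n$ subjects. A binary outcome $Y$ is recorded with known probability $\pi(X)$, and the target is $\psi=E(Y)$. The Horvitz–Thompson estimator is uniformly $n^{1/2}$-consistent. Robins and Ritov proved that no estimator that ignores $\pi$ is uniformly consistent over designs and outcome regressions. This covers all Bayes estimators whose prior does not depend on $\pi$. As a compromise, they suggested mixing such a prior with an approximately minimax prior that does depend on $\pi$. Their Section 1 asserts that the mixture is $n^{1/2}$-consistent for all designs and regressions, and their Section 6 motivates the proposal without proving the assertion.

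Later work has constructed particular design-dependent priors [2–4]. Ray and van der Vaart [4] obtained a Bernstein–von Mises theorem for such priors under conditions that include posterior consistency and an empirical process bound. For a general prior, Ritov *et al.* [2] proved $n^{1/2}$-consistency on a set of prior probability one. Neither result says what a mixture with a given subjective prior can guarantee at every law.

In Section 3 we show that the assertion fails even with an exactly minimax prior, and that no other all-purpose choice restores any rate. In Section 4 we prove our main lower bound, which applies to every fixed prior that gives positive probability to a logistic model. For standard series and histogram priors, and all but special designs, it implies that every fixed mixture fails to be $n^{1/2}$-consistent at a generic continuous regression. In Section 5 we construct mixtures that attain the bounds. Proofs are in the Appendix.

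The closest results we know concern model selection. Yang [5] showed that consistent selection is incompatible with the minimax rate. Van der Pas and Grünwald [6] showed that, for two nested exponential families, the loss in squared error need only be of order $\log\log n$; see also Hannan and Quinn [7]. Lower bounds of that order for sequential tests go back to Farrell [8]. The order is thus familiar in parametric problems. Our contributions are a lower bound against every hedge on an infinite-dimensional space, its exact constant, failure at fixed laws, and attainability with no condition on the subjective prior or the true regression.

## 2. THE MODEL AND MIXTURE PRIORS

The data $D_n$ are $n$ independent copies of $(X,R,RY)$. Here $X$ is uniform on $[0,1]^k$. Given $X$, the variables $R$ and $Y$ are independent Bernoulli with means $\pi(X)$ and $p(X)$. The measurable function $\pi$ is known and fixed throughout, with $\pi\geq\sigma>0$. The function $p$ ranges over the set $\Theta$ of all measurable functions into $(0,1)$, and $\psi(p)=\int p$. The semi-parametric variance bound and its maximum are
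$$V(p)=\int p(1-p)/\pi,\qquad V^*=\tfrac14\int 1/\pi .$$

Priors are Borel measures for the $L_1$ metric on $\Theta$, and we fix a jointly measurable version of $(p,x)\mapsto p(x)$. Write $E_*$ for expectation under $p\equiv\frac12$. Relative to that law the likelihood is
$$\ell_n(p)=\prod_{i\leq n:\,R_i=1}\{2p(X_i)\}^{Y_i}\{2-2p(X_i)\}^{1-Y_i}\leq 2^n .$$
For a finite measure $\mu$, let $m_n(\mu)=\int\ell_n\,d\mu$. A prior $\Pi$ has posterior $\Pi(dq\mid D_n)=\ell_n(q)\Pi(dq)/m_n(\Pi)$. The Bayes estimator $\tilde\psi_n$ is the posterior mean of $\psi(q)$. Define
$$e_n(p)=E_p|\tilde\psi_n-\psi(p)|,\qquad \bar e_n(p)=E_p\int|\psi(q)-\psi(p)|\,\Pi(dq\mid D_n).$$
Then $e_n\leq\bar e_n$. We prove lower bounds for $e_n$ and upper bounds for $\bar e_n$. For $n\geq3$ put
$$\lambda_n=(2\log\log n/n)^{1/2}.$$

*Definition.* Let $\Pi_0$ be a subjective prior and $0<\varepsilon<1$. In the mixture
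$$\Pi=(1-\varepsilon)\Pi_0+\varepsilon H \tag{1}$$
the prior $H$ is called the *hedge*. It may always depend on $\pi$ and $\varepsilon$. It is *fixed* if it does not depend on $n$.

## 3. NON-EXISTENCE OF AN ALL-PURPOSE HEDGE

*Example.* Let $\pi\equiv1$, so that $\sum Y_i$ is binomial with success probability $\psi(p)$. Let $H_n$ make $p$ a constant with the Beta$(\sqrt n/2,\sqrt n/2)$ distribution. Its Bayes estimator has constant mean squared error over $\Theta$ and is therefore exactly minimax [9].

Let the true $p$ equal $0.1$ on half the cube and $0.9$ on the other half. Let $\Pi_0$ be the point mass at $p+0.05$. Then $n^{-1}\log m_n(\Pi_0)$ converges to about $0.35$. On the other hand, $n^{-1}$ times the log likelihood, maximized over constant functions, converges to zero. The posterior weight of $H_n$ therefore vanishes, and $\tilde\psi_n\to0.55$ although $\psi(p)=0.5$.

The posterior weights in (1) reward prediction of $Y$ from $X$, which a minimax prior for $\psi$ need not do well. A richer hedge predicts better, but it cannot guarantee any rate.

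**Theorem 1.** Let $H_1,H_2,\ldots$ be any priors, let $0<\varepsilon<1$, and let $0<b_n\to0$. There exist a continuous $p\in\Theta$, a prior $\Pi_0$ and a sequence $n_j\to\infty$ such that the Bayes estimator under $(1-\varepsilon)\Pi_0+\varepsilon H_n$ satisfies
$$P_p\{\tilde\psi_{n_j}-\psi(p)>b_{n_j}\}\to1 .$$

*Remark.* The prior $\Pi_0$ in the proof is supported on functions of the form $p+\text{constant}$. It describes an expert who is right about the shape of the regression and wrong about its level.

## 4. A LOWER BOUND FOR FIXED HEDGES

We now let the hedge be tailored to $\Pi_0$. Let $f$ and $\phi=(\phi_1,\ldots,\phi_r)'$ be bounded measurable functions, with the $\phi_i$ linearly independent in $L_2$. Consider the logistic model
$$S=\{\operatorname{expit}(f+\beta'\phi):\beta\in\mathbb R^r\}.$$
We allow $r=0$, in which case $S$ is a single point. For $p\in S$ define the *gain*
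$$G(p)=\min_{b\in\mathbb R^r}\int\pi p(1-p)\,(1/\pi-b'\phi)^2 . \tag{2}$$

In $L_2$ with weight $\pi p(1-p)$, the squared norm of $1/\pi$ is $V(p)$. The squared norm of its projection on the span of $\phi$ is the Cramér–Rao bound for $\psi$ in $S$. Thus $G(p)$ is the variance saved by assuming $S$. It is positive unless $1/\pi$ lies in the span of $\phi$, and it equals $V(p)$ when $r=0$.

*Definition.* A prior *charges* $p^*\in S$ if it gives positive probability to every neighbourhood of $p^*$ within $S$, neighbourhoods being defined through $\beta$.

Every prior with $\Pi(S)>0$ charges some point. If $\Pi_0$ charges $p^*$, so does every mixture (1).

To describe how the posterior fails, put
$$W_n(p,b)=\min\Big[1,\ b^{-1}\int\{\psi(q)-\psi(p)+b\}_+\,\Pi(dq\mid D_n)\Big].$$
If $W_n(p,b)=w<1$, then
$$\tilde\psi_n\leq\psi(p)-(1-w)b,\qquad \Pi\{\psi(q)\geq\psi(p)-b/2\mid D_n\}\leq2w. \tag{3}$$

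**Theorem 2.** Let $\Pi$ be a prior on $\Theta$ that does not depend on $n$ and charges $p^*\in S$. Let $0<c<G(p^*)^{1/2}$ and $\delta>0$. For infinitely many $n$ there is a $p\in\Theta$ with
$$\|p-p^*\|_\infty<\delta,\qquad E_pW_n(p,c\lambda_n)<\delta .$$
Consequently
$$\limsup_n\ \lambda_n^{-1}\sup_{p\in\Theta}e_n(p)\geq G(p^*)^{1/2}. \tag{4}$$

Nothing is assumed about $\Pi$ outside $S$. The unfavourable law in Theorem 2 changes with $n$, but for many priors the failure also occurs at fixed laws. Let $\mathcal C$ be the continuous members of $\Theta$, with the supremum norm. A property holds for *generic* $p$ if it holds on a countable intersection of dense open subsets of $\mathcal C$. By Baire's theorem such a set is dense. The use of category to study Bayes procedures is due to Freedman [10].

**Corollary 2.** Consider (1) with any fixed hedge.

(i) Suppose every member of $\mathcal C$ is a uniform limit of points that $\Pi_0$ charges in logistic models with positive gain. Let $0<b_n=o(\lambda_n)$. For generic $p$ there is a subsequence along which, in $P_p$-probability,
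$$\{\psi(p)-\tilde\psi_n\}/b_n\to\infty,\qquad \Pi\{\psi(q)<\psi(p)-b_n\mid D_n\}\to1 .$$

(ii) Suppose every member of $\mathcal C$ is a uniform limit of atoms of $\Pi_0$. Then $\limsup_n e_n(p)/\lambda_n\geq V(p)^{1/2}$ for generic $p$.

*Example.* Let $\operatorname{logit}p$ be a polynomial of random, unbounded degree, whose coefficients have a positive density given the degree. Part (i) applies unless $1/\pi$ is almost everywhere a polynomial. It applies likewise to dyadic histogram priors of unbounded resolution with positive densities for the heights, unless $\pi$ is almost everywhere a dyadic step function. Taking $b_n=n^{-1/2}$ shows that no fixed hedge makes these priors $n^{1/2}$-consistent. Moreover, at a generic continuous $p$, the coverage of equal-tailed credible intervals tends to zero along a subsequence.

## 5. HEDGES THAT ATTAIN THE BOUND

### 5.1. Logistic priors

Suppose $\Pi_0$ is supported on $S$ and gives $\beta$ a density $\omega$ whose logarithm is Lipschitz on $\mathbb R^r$. This includes Laplace and Student priors on the coefficients, and independent beta priors on the heights of a histogram.

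Let $c_s$ be the centred Cauchy density with scale $s$, and put
$$\nu=\sum_{j\geq1}w_j\,c_{e^{-j}},\qquad w_j\propto\frac1{j\log^2(j+1)} .$$
Take as hedge the law of
$$\operatorname{expit}(f+\beta'\phi+\tau/\pi),\qquad \beta\sim\omega\text{ and }\tau\sim\nu\text{ independent}. \tag{5}$$
The covariate $1/\pi$ is due to Scharfstein *et al.* [11] and is used in priors in references 2 and 4. Spreading mass over all scales follows Robbins and Siegmund [12].

**Theorem 3.** Let $\Pi_0$ be as above, let $0<\varepsilon<1$, and put $G^*=\sup_{p\in S}G(p)$. With the hedge (5),
$$\limsup_n\lambda_n^{-1}\sup_{p\in\Theta}e_n(p)=\limsup_n\lambda_n^{-1}\sup_{p\in\Theta}\bar e_n(p)=(G^*)^{1/2}.$$
No fixed hedge gives a smaller value. A fixed hedge with $\sup_pe_n(p)=O(n^{-1/2})$ exists if and only if $1/\pi$ lies in the span of $\phi$.

The suprema are over all of $\Theta$, so the logistic model may be arbitrarily wrong.

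*Example.* Suppose the analyst believes that $Y$ is unrelated to $X$ and puts a beta prior on the constant $p$. Then
$$G^*=\frac14\left\{\int\frac1\pi-\frac1{\int\pi}\right\},$$
which vanishes only for equal probability sampling.

### 5.2. Arbitrary priors

The proof of Theorem 3 relies on the small size of the logistic family. An arbitrary subjective prior can overfit the sampled points, so a different construction is needed. We obtain the hedge from a sequence of fixed points, each of which places mass at the laws where the posterior performs worst. Müller and Norets [13] used a fixed point of this kind to obtain frequentist coverage in a single experiment. Here one prior must serve all sample sizes, and the parameter space is not compact.

**Theorem 4.** For every prior $\Pi_0$ and every $0<\varepsilon<1$, there is a fixed, countably supported hedge such that
$$\limsup_n\lambda_n^{-1}\sup_{p\in\Theta}\bar e_n(p)\leq(V^*)^{1/2} \tag{6}$$
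and
$$\limsup_n\lambda_n^{-1}\bar e_n(p)\leq V(p)^{1/2}\quad\text{for every }p\in\Theta. \tag{7}$$

Neither constant can be lowered in general. If $\Pi_0$ has an atom at $p\equiv\frac12$, Theorem 2 shows that no fixed hedge improves on (6). If its atoms are uniformly dense in $\mathcal C$, Corollary 2(ii) shows that no fixed hedge improves on (7) at generic $p$. In particular, for every $0<\varepsilon<1$,
$$\sup_{\Pi_0}\ \inf_{H\text{ fixed}}\ \limsup_n\ \Big(\frac n{\log\log n}\Big)^{1/2}\sup_{p\in\Theta}E_p|\tilde\psi_n-\psi(p)|=\Big(\frac12\int\frac1\pi\Big)^{1/2}.$$

## 6. IMPLICATIONS

Theorem 4 rescues most of the proposal of Robins and Ritov, at little subjective cost. Under the predictive law of $\Pi_0$, the posterior odds on the hedge form a non-negative martingale with mean $\varepsilon/(1-\varepsilon)$. The subjective probability that these odds ever exceed $\delta$ is therefore at most $\varepsilon/\{(1-\varepsilon)\delta\}$. The hedge must, however, be built from the beliefs it protects, and the rate $n^{-1/2}$ must in general be given up.

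The restriction to fixed hedges in Section 4 matters. The restricted Bayes rules of Hodges and Lehmann [14] minimize a weighted sum of the $\Pi_0$-risk and the maximum risk at a given $n$, and they retain the rate $n^{-1/2}$. They depend on both $\Pi_0$ and $n$. Theorem 2 shows that, when $\Pi_0$ charges a point with positive gain, updating a single mixture (1) cannot reproduce their performance.

Our results are asymptotic, and the lower bounds hold along subsequences. The factor $(2\log\log n)^{1/2}$ is only about $2.2$ at $n=10^5$, so the loss in Theorem 2 is far milder than that in Theorem 1. Theorem 4 is an existence result. We have not determined the best constant for each individual $\Pi_0$ beyond the cases in Section 5.

## APPENDIX

Constants $C$ do not depend on $n$ or on the law generating the data. Notation introduced within a proof is local to it.

### Proof of Theorem 1

We superpose perturbations at widely separated scales, as in Ritov and Bickel [15]. Let $a_j=2^{-j-3}$ and $\delta_j=a_j(\sigma/108)^{1/2}$. Choose $n_1<n_2<\cdots$ so that $b_{n_j}<\delta_j/2$ and
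$$L_j:=n_j\delta_j^2\geq\delta_j^{-1}+\sum_{i<j}n_i .$$
Let $g(y)=(1-|2y-1|)_+$, and let $\omega_{jl}$ be independent random signs. Define
$$p_\omega(x)=\tfrac12+\sum_{j\geq1}a_j\sum_{l=1}^{n_j}\omega_{jl}\,g(n_jx_1-l+1).$$
This function is continuous, with values in $[\frac38,\frac58]$.

We first show that the hedge predicts poorly. The Hellinger affinity of Bernoulli laws with means $y,y'$ is at most $1-(y-y')^2/2$. Hence
$$E_*\{\ell_n(p)\ell_n(p')\}^{1/2}\leq\exp(-n\sigma\|p-p'\|_2^2/2).$$
Take $n=n_j$ and condition on all signs outside layer $j$. Two independent draws of that layer differ in $B$ places, where $B$ is binomial$(n,\frac12)$. The squared distance between the resulting functions is $4a_j^2B/(3n)$. Their mean affinity is thus at most
$$\{(1+e^{-2\sigma a_j^2/3})/2\}^n\leq e^{-n\sigma a_j^2/6}=e^{-18L_j}.$$
Since $E_*m_n(H_n)=1$, the Cauchy–Schwarz inequality gives
$$E_\omega E_{p_\omega}\{m_n(H_n)/\ell_n(p_\omega)\}^{1/2}=E_*\big[m_n(H_n)^{1/2}E_\omega\ell_n(p_\omega)^{1/2}\big]\leq e^{-9L_j}.$$
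By Markov's inequality, the probabilities $P_{p_\omega}\{m_n(H_n)/\ell_n(p_\omega)>e^{-9L_j}\}$ have summable averages over $\omega$. Fix an $\omega$ for which they tend to zero, and write $p=p_\omega$.

Let $\Pi_0$ give $p+\delta_j$ probability $w_j=w_1\exp(-\sum_{i<j}n_i)$. Then $w_j\geq w_1e^{-L_j}$ and $\sum_{i>j}w_i\leq2w_je^{-n_j}$. The Bernoulli chi-squared formula gives $E_p\{\ell_n(p)/\ell_n(p+\delta_j)\}\leq e^{6L_j}$. By Markov's inequality, with probability tending to one,
$$\frac{\ell_n(p+\delta_j)}{\ell_n(p)}\geq e^{-7L_j},\qquad \sum_{i>j}w_i\frac{\ell_n(p+\delta_i)}{\ell_n(p)}\leq2w_je^{-n_j+L_j}.$$
Since $n_j\geq9L_j$, the hedge and the atoms $i>j$ together have posterior weight $O(e^{-L_j})=o(\delta_j)$. Every remaining atom overstates $\psi(p)$ by at least $\delta_j$. Hence $\tilde\psi_{n_j}-\psi(p)>\delta_j/2>b_{n_j}$ with probability tending to one. ∎

### Proof of Theorem 2

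We find a scale of departure from $S$ to which $\Pi$ gives little mass, and move the true law by that amount.

*Step 1: co-ordinates.* Write $G=G(p^*)$ and $V=V(p^*)$. Reparametrize so that $f=\operatorname{logit}p^*$ and $\phi$ is orthonormal for the weight $\pi p^*(1-p^*)$. Then
$$1/\pi=a'\phi+G^{1/2}u,$$
where $u$ is bounded, $\Phi=(\phi',u)'$ is orthonormal, and $|a|^2\leq V$. Let
$$U_i=R_i\Phi(X_i)\{Y_i-p^*(X_i)\},\qquad T(q)=E_qU_1,\qquad \xi(q)=\sqrt n\{\bar U-T(q)\}.$$
On $T$, $\xi$ and $\bar U$, subscripts 1 and 2 denote the first $r$ co-ordinates and the last co-ordinate. With $\hat\psi=\psi(p^*)+a'\bar U_1+G^{1/2}\bar U_2$, we have for every $q\in\Theta$
$$\sqrt n\{\hat\psi-\psi(q)\}=a'\xi_1(q)+G^{1/2}\xi_2(q). \tag{8}$$

Choose $0<\kappa<1$ with $(1-\kappa)^{3/2}G^{1/2}>c$. Put $\gamma=\kappa^2G/(2V)\leq\kappa$. Choose $0<\eta<\min(\kappa/5,\gamma/4)$ so small that
$$x^2:=(1-5\eta)^2+(\kappa-5\eta)^2G/V\quad\text{satisfies}\quad(1-6\eta)x^2\geq1+\gamma .$$
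We take $x$ positive and note that $x<2$.

Let $p_{\beta,\tau}=\operatorname{expit}(f+\beta'\phi+\tau u)$. The derivative of $(\beta,\tau)\mapsto T(p_{\beta,\tau})$ is the Fisher information of this family, and equals the identity $I$ at the origin. Choose $\rho>0$ so that the following hold on $|(\beta,\tau)|\leq2\rho$:

- the derivative is within $\eta/2$ of $I$ in operator norm;
- $E_{p_{\beta,\tau}}(U_iU_i')\leq(1+\eta)I$;
- $\|p_{\beta,\tau}-p^*\|_\infty<\delta$.

Let $S_0=\{p_{\beta,0}:|\beta|\leq\rho\}$, so that $\Pi(S_0)>0$. On $S_0$, $T_2$ is an $\eta$-Lipschitz function of $T_1$. Extend it to an $\eta$-Lipschitz function $g$ on $\mathbb R^r$. Put $\Delta(y)=y_2-g(y_1)$, and write $\Delta(q)$ for $\Delta\{T(q)\}$. Then $\Delta$ is $(1+\eta)$-Lipschitz in $y$, and
$$|\Delta(p_{\beta,\tau})-\tau|\leq\eta|\tau|\qquad(|\beta|,|\tau|\leq\rho). \tag{9}$$

*Step 2: a neglected scale.* Let $t=\{2(1-\kappa)\log\log n\}^{1/2}$ and
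$$A_n=\{q\in\Theta:\eta t\leq\sqrt n|\Delta(q)|\leq4t\}.$$
For a large enough integer $M$, the sets $A_{M^j}$ are disjoint for large $j$. Their probabilities are summable, so $\Pi(A_{M^j})\leq1/j$ infinitely often. From now on $n=M^j$ runs through these values. Thus
$$\Pi(A_n)\leq\log M/\log n\leq Ce^{-(1+\gamma)t^2/2}. \tag{10}$$

*Step 3: a bound under the joint law of parameter and data.* Let $F$ be the event
$$|\sqrt n\Delta(\bar U)-t|\leq2\eta t,\qquad n^{-1}\sum_iU_iU_i'\leq(1+2\eta)I .$$
Define
$$Z(q)=\big[\sqrt n\{\psi(q)-\hat\psi\}+(1-\kappa)G^{1/2}t\big]_+ .$$
We claim that if $q\notin A_n$, $F$ occurs and $Z(q)>0$, then $|\xi(q)|\geq xt$. We may suppose that $|\xi|<2t$. The Lipschitz property of $\Delta$ then excludes $\sqrt n|\Delta(q)|>4t$, so $\sqrt n|\Delta(q)|<\eta t$. It follows that
$$(1-3\eta)t\leq\sqrt n\{\Delta(\bar U)-\Delta(q)\}\leq\xi_2+\eta|\xi_1| ,$$
and hence $\xi_2\geq(1-5\eta)t$. By (8) and $Z(q)>0$,
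$$V^{1/2}|\xi_1|\geq-a'\xi_1>(\kappa-5\eta)G^{1/2}t .$$
These two bounds prove the claim.

If $E_q(U_iU_i')\leq(1+3\eta)I$ fails, Hoeffding's inequality in an offending direction shows that $P_q(F)$ is exponentially small in $n$, uniformly in $q$. Otherwise, apply Bernstein's inequality in each direction of a finite $\eta$-net of the unit sphere. For large $n$ this gives
$$P_q\{|\xi(q)|\geq xt\}\leq C\exp\Big\{-\frac{(1-\eta)^2x^2t^2}{2(1+4\eta)}\Big\}\leq Ce^{-(1+\gamma)t^2/2}.$$
Combining these bounds with (10),
$$\int P_q\{F,\ Z(q)>0\}\,\Pi(dq)\leq Ce^{-(1+\gamma)t^2/2}.$$

By (8), each moment of $Z(q)/t$ under $P_q$ is bounded uniformly in $q$ and $n$. Let $\bar Z=\int Z(q)\Pi(dq\mid D_n)$. Conditioning on the data, and then using Hölder's inequality with a sufficiently high moment, gives for large $n$
$$\int E_q(\bar Z1_F)\,\Pi(dq)=\int E_q\{Z(q)1_F\}\,\Pi(dq)\leq e^{-(1+\gamma/2)t^2/2}.$$
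Some $p_0=p_{\beta,0}\in S_0$, depending on $n$, therefore satisfies
$$E_{p_0}(\bar Z1_F)\leq e^{-(1+\gamma/2)t^2/2}/\Pi(S_0). \tag{11}$$

*Step 4: change of measure.* Take $p=p_{\beta,t/\sqrt n}$. Under $P_p$, the variable $\log\{\ell_n(p)/\ell_n(p_0)\}$ has mean at most $(1+\eta)t^2/2$, by the bound on the Fisher information. Its variance is $O(t^2)$. It is therefore at most $(1+2\eta)t^2/2$ with probability tending to one. Also $P_p(F)\to1$, by (9) and Chebyshev's inequality. Both statements are uniform in $|\beta|\leq\rho$. From (11),
$$E_p\min(1,\bar Z)\leq o(1)+e^{(2\eta-\gamma/2)t^2/2}/\Pi(S_0)\to0 .$$

Finally, $\sqrt n\{\hat\psi-\psi(p)\}$ is bounded in probability, and
$$(1-\kappa)G^{1/2}t-c\sqrt n\lambda_n\to\infty$$
by the choice of $\kappa$. With probability tending to one, it follows that $W_n(p,c\lambda_n)\leq\bar Z/(c\sqrt n\lambda_n)$. Hence $E_pW_n(p,c\lambda_n)\to0$. By (3), $e_n(p)\geq c\lambda_n\{1-E_pW_n(p,c\lambda_n)\}$, which gives (4). ∎

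### Proof of Corollary 2

For (i), let $O_N$ be the set of $p\in\Theta$ such that $E_pW_n(p,b)<1/N$ for some $n\geq N$ and some $b>Nb_n$. For fixed $n$ and $b$ this expectation is $L_1$-continuous in $p$, so $O_N$ is open in $L_1$.

Take $p_1\in\mathcal C$, and $\delta$ so small that $p_1\pm2\delta\in\mathcal C$. By the hypothesis and Theorem 2, $O_N$ contains a function within $2\delta$ of $p_1$ in supremum norm. Approximate it in $L_1$ by continuous functions clipped to $[p_1-2\delta,p_1+2\delta]$. This shows that $O_N\cap\mathcal C$ is dense, as well as open, in $\mathcal C$. On $\bigcap_NO_N$ the conclusions follow from (3).

For (ii), replace the condition on $b$ by $b>(1-1/N)V(p)^{1/2}\lambda_n$. Since $V$ is $L_1$-continuous, the same argument applies, using Theorem 2 with $r=0$. ∎

### Proof of Theorem 3

Every point of $S$ is charged, so the lower bounds follow from Theorem 2. We prove the upper bound.

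Write $\theta=(\beta,\tau)$, let $p_\theta$ be the function in (5), and put $l(\theta)=\log\ell_n(p_\theta)$. Under (1), $\beta$ and $\tau$ are independent, and $\tau$ has law $\bar\nu=(1-\varepsilon)\delta_0+\varepsilon\nu$. For a direction $v$, let $s_v(\theta)=n^{-1/2}\partial_vl(\theta)$. Let $v_0=(0,1)$ be the direction of $\tau$. We write $\langle\cdot\rangle$ for posterior expectation.

*Step 1: reduction to a score.* The variable
$$s_{v_0}(\theta)=n^{-1/2}\sum_iR_i\{Y_i-p_\theta(X_i)\}/\pi(X_i)$$
has mean $\sqrt n\{\psi(p)-\psi(p_\theta)\}$. Let $I_n(\theta)=-l''(\theta)/n$. Its expectation $I(\theta)$ does not depend on $p$.

The functions $p_\theta$ form a bounded VC-subgraph class. The summands of $s_{v_0}$ and of $I_n$ therefore form bounded classes with polynomial uniform covering numbers. For such classes the supremum of the empirical process has a second moment bounded uniformly in $n$ and the law (reference 16, Theorem 2.14.1). Consequently
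$$\sqrt n\,\bar e_n(p)\leq E_p\langle|s_{v_0}|\rangle+C, \tag{12}$$
and the event $J=\{\sup_\theta\|I_n(\theta)-I(\theta)\|\leq n^{-1/4}\}$ has $P_p(J^c)\leq Cn^{-1/2}$. Since $|s_{v_0}|\leq\sqrt n/\sigma$, the contribution of $J^c$ to (12) is bounded.

*Step 2: directions in which the prior is smooth.* By Taylor's theorem,
$$l(\theta+zv/\sqrt n)-l(\theta)\geq zs_v(\theta)-C_vz^2/2, \tag{13}$$
where $C_v$ is any bound for $v'I_nv$ on the segment. A deterministic bound exists because the covariates in (5) are bounded.

Suppose the prior, restricted to a set $A$ and translated by $y$, is at most $K$ times the prior. A change of variables then gives
$$\langle1_A\exp\{l(\theta+y)-l(\theta)\}\rangle\leq K. \tag{14}$$
Take $v=(b,0)$ and $y=\pm v/\sqrt n$. Since $\log\omega$ is Lipschitz, (13) and (14) bound $\langle e^{\pm s_v}\rangle$, and so
$$\langle|s_{(b,0)}|\rangle\leq C\quad\text{for each fixed }b. \tag{15}$$
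If $1/\pi=b'\phi$, then $s_{v_0}=s_{(b,0)}$, and (12) gives the rate $n^{-1/2}$. Otherwise $G^*>0$, and Theorem 2 excludes that rate. This proves the last assertion of the theorem.

If $|\tau|>n^{-1/4}$, every centred Cauchy density satisfies $c_s(\tau)\leq4c_s(\tau\pm n^{-1/2})$. The same argument therefore gives
$$\langle|s_{v_0}|\,1\{|\tau|>n^{-1/4}\}\rangle\leq C. \tag{16}$$

*Step 3: finitely many directions.* For a weight function $0\leq w\leq1$, let $\Gamma(w)=\min_b\int w(1/\pi-b'\phi)^2$. Suppose $w_m\to w$ weak* in $L_\infty$, and put $A=\{w>0\}$. Then
$$\Gamma(w_m)\geq\Gamma(w_m1_A)\to\Gamma(w),$$
because the Gram matrices of a basis for the span of $\phi1_A$ have a non-singular limit. Hence $\Gamma\leq G^*$ on the weak* closure of $\{\pi p(1-p):p\in S\}$, which is compact and metrizable.

Fix $\eta>0$. The open sets $\{w:\int w(1/\pi-b'\phi)^2<G^*+\eta\}$ cover this closure. Take a finite subcover, indexed by $b_1,\ldots,b_m$. We may then choose $v(\beta)$ measurably among the vectors $v_i=(-b_i,1)$ so that
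$$v(\beta)'I(\beta,0)v(\beta)<G^*+\eta .$$
The matrix $I(\theta)$ is Lipschitz in $\theta$. Thus, on $J$ and for large $n$, (13) holds with $v=v(\beta)$ and $C_v=\bar G:=G^*+2\eta$ whenever $|\tau|\leq n^{-1/4}$ and $|z|\leq n^{1/4}$.

*Step 4: small $\tau$.* Let $j=\lceil\frac12\log n\rceil$ and $s=e^{-j}$. Cauchy scales add under convolution, and $c_{s+s'}\leq2c_{\max(s,s')}$. Hence
$$\bar\nu*c_s\leq2\bar\nu+2c_s\leq K_n\bar\nu,\qquad K_n=2+2/(\varepsilon w_j)=(\log n)^{1+o(1)}.$$
Apply the change of variables in (14) to translations by $yv_i$, averaged against $c_s(y)$ over $|y|\leq1$. The translation of $\beta$ costs a bounded factor, so
$$\Big\langle\int_{-1}^1\exp\{l(\theta+yv_i)-l(\theta)\}\,c_s(y)\,dy\Big\rangle\leq CK_n .$$

Put $h=(2\log\log n/\bar G)^{1/2}$. Keep only those $y$ with the sign of $s_{v_i}(\theta)$ and with $h\leq\sqrt n|y|\leq h+1$. They have $c_s$-probability at least $1/(Ch^2)$. Using Step 3 and summing over $i$, we obtain on $J$
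$$\big\langle e^{h|s_{v(\beta)}|}1\{|\tau|\leq n^{-1/4}\}\big\rangle\leq Ch^2K_ne^{\bar G(h+1)^2/2}=(\log n)^{2+o(1)}.$$
By Jensen's inequality,
$$\langle|s_{v(\beta)}|\,1\{|\tau|\leq n^{-1/4}\}\rangle\leq\{1+o(1)\}(2\bar G\log\log n)^{1/2}.$$
Now $|s_{v_0}|\leq|s_{v(\beta)}|+\sum_i|s_{(b_i,0)}|$. Together with (12), (15) and (16), this gives $\sup_p\bar e_n(p)\leq\{\bar G^{1/2}+o(1)\}\lambda_n$. Let $\eta\to0$. ∎

### Proof of Theorem 4

We first show that a hedge can transfer a time-uniform frequentist bound to the posterior. We then supply the bound.

Let $z_n(s)\geq0$ be a measurable function of $s\in[0,1]$ and $D_n$. Suppose it is bounded by $M_n$ and is $M_n$-Lipschitz in $s$, for increasing constants $M_n\geq1$. Suppose also that
$$\alpha(N):=\sup_{p\in\Theta}\Big[E_p\sup_{n>N}z_n\{\psi(p)\}^2\Big]^{1/2}\to0. \tag{17}$$
For a finite measure $\mu$, put $a_n(\mu)=\int z_n\{\psi(q)\}\ell_n(q)\,\mu(dq)$. Thus $a_n(\Pi)/m_n(\Pi)$ is the posterior mean of $z_n\{\psi(q)\}$.

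**Lemma 1.** Let $\mu$ have total mass at most one and an atom at $p\equiv\frac12$. Let $0<\delta\leq1$ and $N_0<N_1<N_2$. There is a finitely supported prior $H$ such that
$$F_H=\max_{N_0<n\leq N_1}\frac{a_n(\delta H)}{m_n(\mu+\delta H)}+\max_{N_1<n\leq N_2}\frac{a_n(\mu+\delta H)}{m_n(\mu+\delta H)}$$
satisfies $\sup_{p\in\Theta}E_pF_H\leq B+\delta$, where $B=2\alpha(N_0)+4\alpha(N_1)/\delta$.

*Proof.* Consider the joint law of parameter and data under any prior $Q$. For $n>N$, the ratio $a_n(Q)/m_n(Q)$ is at most the conditional expectation of $\sup_{i>N}z_i\{\psi(q)\}$ given $D_n$. Doob's $L_2$ maximal inequality gives
$$\int E_p\sup_{n>N}\frac{a_n(Q)}{m_n(Q)}\,Q(dp)\leq2\alpha(N).$$
Use $Q=H$ for the first term of $F_H$. For the second use the normalization of $\mu+\delta H$, which dominates $\delta H/2$. This gives, for every $H$,
$$\int E_pF_H\,H(dp)\leq B. \tag{18}$$

Let $\mathcal T\subset\Theta$ be finite. Each map $H\mapsto E_pF_H$ is continuous on the simplex of priors on $\mathcal T$. By Kakutani's fixed point theorem, some $H$ is supported on the maximizers of $p\mapsto E_pF_H$ over $\mathcal T$. For this $H$, (18) gives
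$$\max_{p\in\mathcal T}E_pF_H\leq B. \tag{19}$$

It remains to choose $\mathcal T$ so that (19) extends to $\Theta$. Take a dyadic partition of the cube. Let $\mathcal F$ be generated by $R_i$, $R_iY_i$ and the cell containing $X_i$, for $i\leq N_2$. As the partition is refined, the $E_*$-conditional expectations of $a_n(\mu)$, $m_n(\mu)$ and $z_n(s)$ given $\mathcal F$ converge to these variables in $L_1$, for each $n\leq N_2$. The convergence is uniform in $s$ by the Lipschitz condition.

Suppose $H$ is supported on step functions of the partition. Their likelihoods are $\mathcal F$-measurable and bounded by $2^{N_2}$. Substituting the three conditional expectations into $F_H$ therefore gives an $\mathcal F$-measurable variable $\tilde F_H$. All numerators are bounded, and all denominators are at least the mass of the atom of $\mu$. For a fine enough partition, then,
$$E_*|F_H-\tilde F_H|\leq2^{-N_2}\delta/4$$
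simultaneously for all such $H$. Hence $E_p|F_H-\tilde F_H|\leq\delta/4$ for every $p\in\Theta$.

Given $p$, let $\bar p$ equal $\int_A\pi p/\int_A\pi$ on each cell $A$. The laws $P_p$ and $P_{\bar p}$ agree on $\mathcal F$, so $E_pF_H\leq E_{\bar p}F_H+\delta/2$. Since $F_H\leq2M_{N_2}$, the map $q\mapsto E_qF_H$ is $L_1$-Lipschitz uniformly in $H$. Take for $\mathcal T$ a finite net of the step functions, fine enough that $E_{\bar p}F_H\leq\max_{q\in\mathcal T}E_qF_H+\delta/2$. Now apply (19). ∎

**Lemma 2.** Under (17), every $\Pi_0$ and $0<\varepsilon<1$ admit a fixed, countably supported hedge for which the mixture (1) satisfies
$$\sup_{p\in\Theta}E_p\sup_{n>N}a_n(\Pi)/m_n(\Pi)\to0\qquad(N\to\infty).$$

*Proof.* Take $N_0$ with $\alpha(N_0)<\infty$. For $j\geq1$ choose in turn
$$\varepsilon_j=2^{-j-1}\varepsilon\,2^{-N_{j-1}}/M_{N_{j-1}},\qquad N_j>N_{j-1}\ \text{ with }\ \alpha(N_j)\leq\varepsilon_j^2 .$$
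Let $\varepsilon_0=\varepsilon-\sum_{j\geq1}\varepsilon_j\geq\varepsilon/2$. Let $\mu_0$ be $(1-\varepsilon)\Pi_0$ plus an atom of mass $\varepsilon_0$ at $p\equiv\frac12$.

Obtain $H_j$ from Lemma 1, applied to $\mu_{j-1}$, $\varepsilon_j$ and $(N_{j-1},N_j,N_{j+1})$. Call the corresponding random variable $F_j$, and set $\mu_j=\mu_{j-1}+\varepsilon_jH_j$. Then
$$\sup_pE_pF_j\leq2\alpha(N_{j-1})+5\varepsilon_j,$$
which is summable. The increasing limit $\Pi$ of the $\mu_j$ has the form (1).

For $N_j<n\leq N_{j+1}$ and $j\geq1$,
$$\frac{a_n(\Pi)}{m_n(\Pi)}\leq\frac{a_n(\mu_j)}{m_n(\mu_j)}+\frac{a_n(\varepsilon_{j+1}H_{j+1})}{m_n(\mu_{j+1})}+\frac{2^nM_n}{\varepsilon_0}\sum_{i\geq j+2}\varepsilon_i\leq F_j+F_{j+1}+2^{-j}.$$
Taking expectations and summing over large $j$ proves the lemma. ∎

*Construction of $z_n$.* Let $\hat p_i$ be any estimate of $p$ based on $D_i$, with values in $[0,1]$. Define
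$$\zeta_i=\frac{R_i\{Y_i-\hat p_{i-1}(X_i)\}}{\pi(X_i)},\qquad\hat\psi_n=\frac1n\sum_{i\leq n}\Big(\zeta_i+\int\hat p_{i-1}\Big),\qquad\hat V_n=\frac1n\sum_{i\leq n}\zeta_i^2 .$$
Under $P_p$, the process $Q_n=n\{\hat\psi_n-\psi(p)\}$ is a martingale with increments bounded by $2/\sigma$. Its predictable variation is at most $nv_n$, where
$$v_n=n^{-1}\sum_{i\leq n}E_p(\zeta_i^2\mid D_{i-1})\leq1/\sigma .$$
For $\eta>0$ and $n\geq3$ put
$$z_n^\eta(s)=\sqrt n\,\big\{|s-\hat\psi_n|-(\hat V_n+\eta)^{1/2}\lambda_n\big\}_+ ,$$
and set $z_1^\eta=z_2^\eta=0$.

We verify (17) by considering blocks $\Lambda^j<n\leq\Lambda^{j+1}$, with $\Lambda>1$. By Azuma's inequality, $v_n\leq\hat V_n+\eta/3$ throughout the block, except with probability exponentially small in $\Lambda^j$. Suppose this holds and $z_n^\eta\{\psi(p)\}>0$ for some $n$ in the block. Let $v$ be the least positive multiple of $\eta/3$ with $v\geq v_n$. Then the predictable variation of $Q_n$ is at most $y=v\Lambda^{j+1}$, while
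$$|Q_n|\geq x:=\{2(v+\eta/3)\Lambda^j\log\log\Lambda^j\}^{1/2}.$$
Freedman's inequality [17] bounds the probability that these two inequalities ever hold together by
$$2\exp\Big\{-\frac{x^2}{2(y+2x/\sigma)}\Big\}=j^{-(v+\eta/3)/(\Lambda v)+o(1)}.$$

Only finitely many values of $v$ occur. For $\Lambda$ close enough to one, the probability that $z_n^\eta\{\psi(p)\}>0$ somewhere in block $j$ is therefore $O(j^{-1-c})$ for some $c>0$, uniformly in $p$. On the block, $z_n^\eta\{\psi(p)\}$ is at most $\Lambda^{-j/2}\max_{n\leq\Lambda^{j+1}}|Q_n|$. Each moment of this variable is uniformly bounded, by the inequalities of Doob and Azuma. By Hölder's inequality, the expected block maximum of $z_n^\eta\{\psi(p)\}^2$ is $O(j^{-1-c/2})$. This is summable, so (17) holds for $z_n^\eta$.

Now choose increasing integers $K_m$ such that $\alpha(K_m)^2\leq2^{-m}$ for the sequence $z_n^{1/m}$. Set $\eta_n=1/m$ for $K_m<n\leq K_{m+1}$, and $\eta_n=1$ for $n\leq K_1$. Then $\eta_n\to0$, and (17) holds for $z_n^{\eta_n}$.

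*Conclusion.* Observe that
$$E_p\hat V_n=V(p)+n^{-1}\sum_{i\leq n}E_p\int(\hat p_{i-1}-p)^2/\pi .$$
We make two choices of $\hat p_i$. The first is $\hat p_i\equiv\frac12$, for which $E_p\hat V_n=V^*$. The second is the histogram regression of $RY/\pi(X)$ on $X$, clipped to $[0,1]$, with cubic cells of side $h_i\to0$ and $ih_i^k\to\infty$. This satisfies $E_p\int(\hat p_i-p)^2\to0$ for every measurable $p$ (reference 18, Theorem 4.2). Hence $E_p\hat V_n\to V(p)$ for the second choice.

Let $z_n$ be the sum of the two resulting functions $z_n^{\eta_n}$, and apply Lemma 2. For either choice,
$$|\psi(q)-\psi(p)|\leq|\hat\psi_n-\psi(p)|+(\hat V_n+\eta_n)^{1/2}\lambda_n+n^{-1/2}z_n\{\psi(q)\}.$$
Taking posterior and sampling expectations gives, uniformly in $p$,
$$\bar e_n(p)\leq(E_p\hat V_n+\eta_n)^{1/2}\lambda_n+O(n^{-1/2}).$$
The first choice yields (6) and the second yields (7). ∎
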